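\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ve}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\view}{\operatorname{view}}
\newcommand{\Out}{\operatorname{out}}
\newcommand{\In}{\operatorname{in}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{Limits of Decomposition Estimates for Throughput and Latency in Finite-Buffer Acyclic Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov chain of a finite-buffer erasure network has exponentially many states, so its performance is commonly estimated by iterating equations that couple small subsystems. In this paper, we determine how much larger subsystems can improve such estimates in the worst case. We consider acyclic networks under random routing with ideal feedback, with any fixed buffer size and any fixed erasure probability in $(0,1)$. A decomposition of order $k$ keeps arbitrary data for every $k$-tuple of nodes and updates them for arbitrarily many rounds, without using the names of the nodes. For large $n$, and $k$ up to a small power of $n$, we construct two networks with at most $n$ nodes on which every such decomposition gives the same answer. Yet their throughputs, and also their average delays, differ by a factor of $n/(k\log n)^{O(1)}$. Their intermediate nodes have degree $(k\log n)^{O(1)}$. Hence every decomposition of order $n^{o(1)}$ errs by a factor of at least $n^{1/2-o(1)}$ on some network. The exponent is optimal, since an estimate that ignores the topology is always within a factor of $O(\sqrt n)$. No complexity assumption is used.
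\end{abstract}

\section{Introduction}\label{sec-intro}
When buffers are finite, a full node blocks its upstream neighbors and an empty node starves its downstream neighbors. The occupancies of different nodes are therefore dependent, and their joint distribution is too large to compute directly. A standard remedy is decomposition. One solves small subsystems in isolation and adjusts their parameters until they are consistent with one another.

This approach has a long history for queues with blocking \cite{AP,DF}. For erasure line networks, Vellambi, Torabkhani and Fekri \cite{VTF} gave a rate-based estimate with a unique fixed point, and a finer estimate that tracks inter-arrival distributions. In \cite{TVF}, they extended the rate-based estimate to general acyclic networks under random routing and found close agreement with simulations of a 17-node network. Natural ways to improve such an estimate are to pass richer statistics, to solve whole neighborhoods exactly, and to track several buffers jointly, as in higher-order moment closure \cite{WS}. Error lower bounds are known for particular mean-field approximations of other processes, e.g., \cite{DK}. However, we know of no earlier bound for networks with blocking that covers all of these refinements.

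Here, we prove such a bound. We define decompositions of order $k$, of which the method of \cite{TVF} is an instance with $k=2$. Their memory, computation and number of iterations are unlimited, but they must treat nodes symmetrically. For fixed buffer size and erasure probability, we show that the best worst-case error factor at order $n^{o(1)}$ is $n^{1/2+o(1)}$, for both throughput and average delay. The constant estimate $\sqrt n$ already achieves this. Any smaller exponent requires order $n^{\Omega(1)}$, at which a subsystem has $2^{n^{\Omega(1)}}$ states.

Our approach borrows from graph isomorphism testing. A decomposition of order $k$ is a form of the $k$-dimensional Weisfeiler--Leman algorithm. We defeat it with the parity construction of Cai, F\"urer and Immerman \cite{CFI}, analyzed by a pursuit argument as in \cite{DR}. Atserias and Dawar \cite{AD} used related constructions for unconditional inapproximability in combinatorial optimization. Eickmeyer and Grohe \cite{EG} showed that random choices can reveal the hidden parity. Our contribution is to make the routing protocol itself compute this parity, although it cannot copy packets, has no fixed priorities, and runs on identical lossy links. Blocking then turns the result into a nearly linear gap in steady-state performance.

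The result is asymptotic and its constants are large, so it does not conflict with the accuracy observed in \cite{TVF}. The degrees in our networks also grow with $n$, polylogarithmically at the intermediate nodes when $k$ is fixed.

The rest of the paper has four parts. Section~\ref{sec-model} gives the model and the main theorem. Section~\ref{sec-tools} develops tools for finite-buffer analysis. Section~\ref{sec-actual} builds the two networks and bounds their throughput and delay. Finally, Section~\ref{sec-est} compares these values with the estimates.

\section{Problem Statement and Network Model}\label{sec-model}
Fix an integer $m\ge1$ and $\ve\in(0,1)$, and let $p=1-\ve$. All constants may depend on $m$ and $\ve$. A \emph{network} is a simple acyclic directed graph with node set $V$, in which every node lies on a path from the source $s$ to the destination $d$. Every intermediate node has a buffer of $m$ packets. The source always has packets and the destination always has room.

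\subsection{Communication Scheme}
We use the random routing scheme of \cite{TVF}. A sender tries its outgoing links in random order until its packets are gone. A receiver stores a random subset of its arrivals in the room left after its own transmissions. These two rules refer to each other, and we make them precise by drawing the receivers' choices in advance.

In each epoch, every link is \emph{up} with probability $p$, and every node draws a uniform \emph{order} of its outgoing links and a uniform \emph{ranking} of its incoming links. All draws are independent. Let $\eta_v$ be the occupancy of $v$ at the start of the epoch. An \emph{outcome} is a set $F$ of up links, each moving one packet, with two properties. First, at every intermediate node,
\[
\eta_v^\dagger\triangleq\eta_v-\Out_F(v)\ge0,\qquad
\eta_v^+\triangleq\eta_v^\dagger+\In_F(v)\le m,
\]
where $\Out_F(v)$ and $\In_F(v)$ count the links of $F$ leaving and entering $v$. Second, every up link $e=(u,v)\notin F$ is unused for at least one of two reasons.
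\begin{itemize}
\item[(E)] The sender is \emph{exhausted}: $u\ne s$, $\eta_u^\dagger=0$, and all links of $F$ leaving $u$ precede $e$.
\item[(B)] The packet is \emph{blocked}: $v\ne d$, $\eta_v^+=m$, and all links of $F$ entering $v$ outrank $e$.
\end{itemize}
The next state is $\eta^+$. Section~\ref{sec-states} shows that this defines a Markov chain with a unique steady state.

The \emph{throughput} $\mc C$ is the steady-state mean number of packets delivered per epoch. By Little's law, the \emph{average delay}, counted from the epoch in which a packet leaves $s$, is\footnote{In \cite{TVF} the count starts at the first transmission attempt. At most one attempted packet waits at $s$, so this adds at most $1/\mc C=O(1)$ by Proposition~\ref{prop-range} and does not affect our results.}
\begin{equation}\label{eq-delay}
\mc D=1+\frac{\Ex\|\eta\|_1}{\mc C}.
\end{equation}

\subsection{Decompositions of Order $k$}
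Distances are measured along undirected paths that avoid $s$ and $d$. The \emph{view} of a tuple of nodes is the isomorphism type of the subnetwork induced by $s$, $d$ and all nodes within distance $k$ of its entries, with $s$, $d$ and each entry marked. For $\bx\in V^k$, let $\bx^{j,v}$ be $\bx$ with its $j$th entry replaced by $v$.

A \emph{decomposition of order $k$} keeps a \emph{record} $\rho_i(\bx)$ for every $\bx\in V^k$ and every round $i\ge0$. The records satisfy
\begin{align*}
\rho_0(\bx)&=\Phi_0(\view(\bx)),\\
\rho_{i+1}(\bx)&=\Phi_{i+1}\big(\rho_i(\bx),\{\!\{M_i(\bx,v):v\in V\}\!\}\big),\\
M_i(\bx,v)&=\big(\view(\bx,v),\rho_i(\bx^{1,v}),\ldots,\rho_i(\bx^{k,v})\big).
\end{align*}
Here $\{\!\{\cdot\}\!\}$ denotes a multiset and the $\Phi_i$ are arbitrary functions. The estimate is any function of the multiset of sequences $(\rho_i(\bx))_{i\ge0}$, so limits and stopping criteria are allowed. A record may hold, for instance, a joint occupancy distribution or the law of an arrival process. The definition excludes the use of node names, such as a hand-picked partition into blocks.

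The method of \cite{TVF} has order $2$. The record of a pair holds the arrival rate and blocking probability of the link between its two nodes, whichever its direction. The new values for a link are symmetric functions of the values on the links entering and leaving its endpoints, and these appear in the multiset above. The delay recursion of \cite{TVF} takes finitely many further rounds of the same kind.

The \emph{error factor} of a positive estimate $\hat y$ of $y$ is $\max\{\hat y/y,\,y/\hat y\}$. Our main result is the following.

\begin{thm}\label{thm-main}
For every $m\ge1$ and $\ve\in(0,1)$ there are constants $a$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$ and $A=(k\log n)^a\le n$. Then there are networks $G_0,G_1$ with at most $n$ nodes, whose intermediate nodes have degree at most $A$, such that
\begin{align*}
\mc C(G_0)&\le A, & \mc C(G_1)&\ge n/A,\\
\mc D(G_0)&\ge n/A, & \mc D(G_1)&\le A,
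\end{align*}
and every decomposition of order $k$ returns the same estimate on both. Thus, for each of $\mc C$ and $\mc D$, it has error factor at least $\sqrt n/A$ on one of them.

Conversely, the constant estimate $\sqrt n$ has error factor $O(\sqrt n)$ for both quantities on every network with at most $n$ nodes.
\end{thm}

In particular, an error factor of $n^{1/2-\delta}$ requires $k\ge n^{\delta/a}/\log n$. The estimates of \cite{TVF} can be wrong by a factor of $\sqrt n/(\log n)^{O(1)}$ after any number of iterations.

\section{Tools for Finite-Buffer Analysis}\label{sec-tools}
In this section, we first relate the steady state to short runs and bound the possible values of $\mc C$ and $\mc D$. We then introduce the components of our networks. All networks have at most $n$ nodes.

\subsection{Buffer States and Steady-State Rates}\label{sec-states}
A link is \emph{terminal} if it leaves $s$ or enters $d$. The next proof adapts standard arguments for stable matchings and flows \cite{GS,Fl}.

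\begin{prop}\label{prop-contract}
An outcome always exists. Let $F,F'$ be outcomes for states $\eta,\eta'$ under the same draws, and let $\Delta$ be the number of terminal links in $F\triangle F'$. Then
\begin{equation}\label{eq-contract}
\|\eta^+-\eta'^+\|_1+\Delta\le\|\eta-\eta'\|_1.
\end{equation}
\end{prop}
\begin{IEEEproof}
We bar links one at a time, starting with none. Each intermediate node $u$ makes offers on its first $\eta_u$ unbarred up links, or on all of them if there are fewer. The source makes offers on all its unbarred up links. The load of $v$ is $\eta_v$ minus the offers it makes plus the offers it receives. While some intermediate node has load above $m$, bar the worst-ranked link on which it receives an offer.

An offer persists until it is barred, and the number of offers made by a node never increases. Once a link $e$ into $v$ is barred, the load of $v$ remains at least $m$ even if we count only the received offers that outrank $e$. Indeed, this count can fall only when a link outranking $e$ is barred. At that moment, as when $e$ itself is barred, the load stays at least $m$ and all remaining offers outrank $e$. Hence the final offers form an outcome: barred links satisfy (B), and the other unused up links satisfy (E).

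To prove (\ref{eq-contract}), label each link of $F\triangle F'$ by one reason for which the other outcome omits it. Let $E_v^{\rm o},B_v^{\rm o}$ count the labels on links leaving $v$, and $E_v^{\rm i},B_v^{\rm i}$ those on links entering $v$. Put $\delta=\eta-\eta'$, and define $\delta^\dagger,\delta^+$ likewise. We claim that at each intermediate node
\begin{align}
|\delta_v^\dagger|+E_v^{\rm o}&\le|\delta_v|+B_v^{\rm o},\label{eq-send}\\
|\delta_v^+|+B_v^{\rm i}&\le|\delta_v^\dagger|+E_v^{\rm i}.\label{eq-recv}
\end{align}
Inequality (\ref{eq-send}) is immediate if $E_v^{\rm o}=0$. Otherwise, all the links counted by $E_v^{\rm o}$ lie in the same outcome, say $F$, since two in different outcomes would each precede the other. Then $v$ is exhausted in $F'$, so $|\delta_v^\dagger|=\delta_v^\dagger\le|\delta_v|-E_v^{\rm o}+B_v^{\rm o}$.

Similarly, (\ref{eq-recv}) is immediate if $B_v^{\rm i}=0$. Otherwise, all the links counted by $B_v^{\rm i}$ lie in one outcome, say $F$. Then $v$ ends full in $F'$, so $|\delta_v^+|=-\delta_v^+\le|\delta_v^\dagger|-B_v^{\rm i}+E_v^{\rm i}$.

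Now sum both inequalities over $v$. A labeled link between intermediate nodes appears once on each side. A labeled link into $d$ has label (E) and one out of $s$ has label (B), so these appear only on the left. This gives (\ref{eq-contract}).
\end{IEEEproof}

Taking $\eta=\eta'$ shows that the draws determine the next state and the traffic on terminal links. If the source links are erased and all others are up, some packet advances unless the network is empty. Hence the empty state is reachable from every state, and the steady state is unique.

Let a set of terminal links have total steady-state rate $r$, and let it carry $X_T$ packets in $T$ epochs from an arbitrary initial state. Coupling with a stationary copy and summing (\ref{eq-contract}) over the epochs gives
\begin{equation}\label{eq-horizon}
|\Ex X_T/T-r|\le mn/T.
\end{equation}

\subsection{Range of the Throughput and Delay}
The next bound follows the last-passage approach to long tandem lines \cite{Ma}, applied to the levels of an acyclic graph.

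\begin{prop}\label{prop-range}
Every network with at most $n$ nodes satisfies $p/6\le\mc C\le n$ and $1\le\mc D\le1+6mn/p$.
\end{prop}
\begin{IEEEproof}
Only $\mc C\ge p/6$ needs proof. Let the \emph{level} of a node be the length of its longest path to $d$, and let $L$ be the level of $s$. Every link lowers the level, and every node other than $d$ has a link that lowers it by exactly one.

Start from the empty state. Let $t_{j,x}$ be the first time by which $j$ packets have reached level at most $x$, with $t_{0,x}=t_{j,L}=0$. For $j\ge1$ and $x<L$, put
\[
\sigma=\max\{t_{j,x+1},\,t_{j-1,\max(x-1,0)}\}.
\]
At any time $t$ with $\sigma\le t<t_{j,x}$, some node $u$ of level $x+1$ has a packet, and level $x$ is empty if $x\ge1$. Choose a link $(u,v)$ into level $x$. If it is up in the next epoch, then it is used, or $u$ is exhausted, or $v$ fills. In each case a new packet reaches level at most $x$.

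Thus, given the past at time $\sigma$, the difference $t_{j,x}-\sigma$ is dominated by a geometric variable $Y\ge1$ of mean $1/p$. For $z=1/(1-p/2)$ we have $\Ex z^Y=2$, so
\[
\Ex z^{t_{j,x}}\le2\,\Ex z^{t_{j,x+1}}+2\,\Ex z^{t_{j-1,\max(x-1,0)}}.
\]
By induction, $\Ex z^{t_{j,x}}\le4^{2j+L-x}$. Hence $\Pr[t_{j,0}>t]\le4^{2j+L}e^{-pt/2}$, which tends to zero for $j=\lfloor pt/6\rfloor$. The claim follows from (\ref{eq-horizon}).
\end{IEEEproof}

\subsection{Wires, Sorters and Reservoirs}
Choose successively the least integers $\ell$, $h$ and $\theta$ for which, with $q=p/(\ell+1)$, each of
\begin{gather*}
\Pr[\Bin(\ell,p^2)<2m],\qquad \Pr[\Bin(h,q^m)<m],\\
\Pr[\Bin(\theta,q)<mh],\qquad 2e^{-\theta/20}
\end{gather*}
is at most $n^{-8}$. Then $\ell\ge2m$ and $\theta\ge h$. By Chernoff's bound, all three are $(\log n)^{O(1)}$.

A \emph{group} is a set of $\ell$ nodes. To \emph{join} $X$ to $Y$ is to add all links from $X$ to $Y$. A \emph{cascade} is a sequence of stages built from the following parts. Within a stage, the ports and wire groups have \emph{depths} between $0$ and a number $\Lambda$.
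\begin{itemize}
\item[1.] A \emph{reservoir} consists of a single node $Z_0$, its \emph{outlet}, and groups $Z_1,\ldots,Z_{h+1}$. We join $s$ to $Z_{h+1}$ and each $Z_{i+1}$ to $Z_i$. Its \emph{core} is $Z_0\cup\cdots\cup Z_h$. Each stage has $W$ reservoirs, whose outlets are the \emph{ports} of depth $0$.
\item[2.] Every port issues one or more \emph{wires}. A wire from a port of depth $j<\Lambda$ has its own groups at depths $j+1,\ldots,\Lambda$. The port is joined to the first group, and each group to the next.
\item[3.] A \emph{sorter} that reads $J$ wires consists of $J+\theta$ further ports, called \emph{collectors}, at consecutive depths. The depth-$j$ group of each wire read is joined to the collector of depth $j+1$, if there is one. Each wire is read by at most one sorter, and it starts before and continues past that sorter.
\item[4.] The last group of a wire is connected in one of two ways. Either it is joined to a private group, its \emph{drain}, which is joined to $d$. Or it is joined to $Z_0,\ldots,Z_{h-1}$ in every reservoir of the next stage, and its nodes are called \emph{feeders}.
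\end{itemize}

We run a cascade for $T=n^2$ epochs, starting with the reservoirs full and all other buffers empty. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-4})$. This allows us to exclude $O(n^2)$ events per epoch, each of probability at most $n^{-8}$.

An epoch is \emph{regular} if every port and wire node sends all its packets and every core ends full. The main point below is that a reservoir in effect serves the feeders before the source.

\begin{prop}\label{prop-regular}
In a cascade, w.h.p.\ all $T$ epochs are regular.
\end{prop}
\begin{IEEEproof}
In each reservoir and epoch, define demands $\mu$ from the draws as follows. The outlet has demand $m$. For $z\in Z_i$ with $i<h$, let $P(z)$ be the $\mu(z)$ best-ranked up links from $Z_{i+1}$ to $z$, or all of them if there are fewer. For $y\in Z_{i+1}$, let $\mu(y)$ count the links in these sets that leave $y$. The demands in each $Z_i$ sum to at most $m$.

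A feeder $c$ \emph{wins} $Z_i$ if, for every $z\in Z_i$ with $\mu(z)>0$, the link $(c,z)$ is up and outranks all links from $Z_{i+1}$ to $z$. Condition on the erasures and relative ranks of the links inside the reservoir. These events are then independent for $i=0,\ldots,h-1$, and each has probability at least $q^m$.

By the choice of $\ell$ and $h$, w.h.p.\ the following hold in every epoch.
\begin{itemize}
\item[(a)] A node joined to a wire group has at least $2m$ up links into it.
\item[(b)] A node joined to a drain has up links to at least $m$ drain nodes whose links to $d$ are up.
\item[(c)] A core node in $Z_i$ has at least $m$ up links from $Z_{i+1}$. For $i=h$, after the first epoch, we count only nodes whose link from $s$ was up in the preceding epoch. Such nodes are nonempty.
\item[(d)] Each feeder wins at least $m$ of the sets $Z_i$ in each reservoir that it feeds.
\end{itemize}
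Assume (a)--(d), and suppose all earlier epochs were regular. Then the cores are full, each wire group holds at most $m$ packets in total, and the feeders of a stage hold at most $mW$ packets in total. Fix any outcome $F$. We check four things.

\emph{Wires.} Let $u$ be joined to a wire group $Y$. By (a), it has up links to $m$ empty nodes of $Y$. If $u$ keeps a packet, each of these either accepts a packet from $u$ or ends full. So $Y$ accepts at least $m$ packets. This is impossible, since the nodes joined to $Y$ hold at most $m$ packets, including the one kept.

\emph{Drains.} A drain node whose link to $d$ is up has room after sending. By (b), the same argument shows that every node joined to a drain sends all its packets.

\emph{Cores.} Let $\nu_i$ be the number of packets sent by $Z_i$. We have shown that $\nu_0=m$. Since the core starts full, $\nu_{i+1}\le\nu_i$ for $i\le h$. Suppose $z\in Z_i$ does not end full, where $i\le h$. By (c), it has up links from $m$ nonempty nodes of $Z_{i+1}$. None of these links is blocked, so each of those nodes sends a packet into $Z_i$. Then $Z_i$ accepts at least $m\ge\nu_i$ packets and ends full, a contradiction.

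\emph{Feeders.} We first show by induction on $i\le h$ that $\Out_F(z)\le\mu(z)$ for $z\in Z_i$. This holds at the outlet. Suppose it holds at $z\in Z_i$ with $i<h$, so that $\In_F(z)\le\mu(z)$. If $z$ accepts a link $e\notin P(z)$ from $Z_{i+1}$, then some link of $P(z)$ is unused. It outranks $e$, so its sender is exhausted and has sent $m$ packets. Together with $e$ this gives $\nu_{i+1}>m$, which is impossible. Hence $Z_{i+1}$ uses only links of the sets $P(z)$, completing the induction.

Now suppose a feeder $c$ keeps a packet, and consider a reservoir that it feeds. Let $c$ win $Z_i$ with $\nu_i>0$, and choose $z\in Z_i$ with $\Out_F(z)>0$. Then $\mu(z)>0$. Either $z$ accepts a packet from $c$, or $(c,z)$ is blocked and $z$ accepts nothing from $Z_{i+1}$. In both cases $\nu_{i+1}<\nu_i$. By (d), $\nu_h=\nu_{h+1}=0$. Since the core ends full, it takes $m$ packets from the feeders. This holds for all $W$ reservoirs, so the feeders send $mW$ packets and $c$ keeps none, a contradiction.
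\end{IEEEproof}

A \emph{wave} is the set of $mW$ packets that the outlets of one stage send in one epoch $t$. In a regular run, it occupies depth $j$ at the start of epoch $t+j$ and meets no other wave within the stage. It is \emph{complete} if $t+\Lambda\le T$.

\begin{prop}\label{prop-sort}
W.h.p.\ the following holds for every sorter and complete wave. If the wires read by the sorter bring $x$ packets, its $i$th collector receives $m$ packets when $i\le x/m-\theta$, and none when $i>x/m+\theta$.
\end{prop}
\begin{IEEEproof}
Consider the groups joined to the $i$th collector, in the epoch when the wave is due there. Let $y_i$ be the number of packets they hold. Call one of their nonempty nodes a \emph{volunteer} if its link to the collector is up and is first among its $\ell+1$ outgoing links. Given the past, nonempty nodes volunteer independently with probability $q$.

By the choice of $h$ and $\theta$, two statements hold w.h.p. First, there are at least $m$ volunteers whenever $y_i\ge mh$. Second, among any $\theta$ consecutive indices with $y_i>0$, at least $mh$ have a volunteer.

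In a regular run, $y_1=x$, and $y_i-y_{i+1}$ is the number of packets taken by collector $i$. This collector has room for $m$ packets, and it refuses a volunteer only if it takes $m$. If $i\le x/m-\theta$, then $y_i\ge m\theta\ge mh$, so it takes $m$.

Let $j=\lfloor x/m\rfloor\le J$. Then $y_{j+1}<mh$, since otherwise each of the first $j$ collectors took $m$ packets and $y_{j+1}<m$. If $y_{j+1},\ldots,y_{j+\theta}$ were all positive, the corresponding collectors would take at least $mh$ packets, which is too many. So nothing is left for any later collector.
\end{IEEEproof}

Finally, consider a port with several wires. List its up links in its chosen order, followed by its erased links in that order. This list is a uniform permutation. Let $\xi_j$ count the links into wire $j$ among the first $m$ entries. These vectors $\xi$ are independent across ports and epochs.

In a regular epoch no link from the port is blocked, because its head has no other incoming link and sends all it holds. So the port uses its first up links. Hence
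\begin{equation}\label{eq-split}
\text{wire $j$ receives at most $\xi_j$ packets,}
\end{equation}
with equality if the port holds $m$ packets.

\section{Throughput and Average Packet Delay of Two Networks}\label{sec-actual}
In this section, we arrange each stage so that it computes a parity from the random splitting of packets. The result decides whether packets may leave the cascade early.

\subsection{Parity Gates}
A \emph{rail} of width $w$ is a set of $w$ consecutive collectors of a sorter. For a given wave, it is \emph{on} if each of them receives $m$ packets and \emph{off} if none receives any. A pair of rails, indexed by $\Ft$, \emph{agrees with} a bit $b$ if rail $1-b$ is off. It \emph{shows} $b$ if, in addition, rail $b$ is on.

A \emph{gate} with charge $\kappa\in\Ft$ and output width $w\ge\theta$ has four input pairs of width $160w$. It consists of 16 AND sorters, indexed by $\gamma\in\Ft^4$, and two OR sorters, indexed by $\Ft$.
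\begin{itemize}
\item[1.] For $j=1,\ldots,4$, AND sorter $\gamma$ reads one wire from each collector in rail $\gamma_j$ of input $j$. Thus each input collector issues eight wires.
\item[2.] Collectors $68w+1,\ldots,70w$ of AND sorter $\gamma$ each issue one wire, which is read by OR sorter $\kappa+\sum_j\gamma_j$.
\item[3.] The first $w$ collectors of OR sorter $b$ form output rail $b$.
\end{itemize}

\begin{prop}\label{prop-gate}
W.h.p.\ the following holds for every gate and complete wave. If the inputs agree with $b_1,\ldots,b_4$, the output agrees with $\kappa+\sum_jb_j$. If the inputs show these bits, the output shows that sum.
\end{prop}
\begin{IEEEproof}
Fix an input rail and an AND sorter that reads it. The corresponding $160w$ variables $\xi_j$ are independent, lie in $[0,m]$ and have mean $m/8$. By Hoeffding's inequality, their sum lies in $[18wm,22wm]$ except with probability $2e^{-w/20}\le n^{-8}$. By (\ref{eq-split}), the rail then brings the sorter at most $22wm$ packets, and at least $18wm$ if it is on.

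Every AND sorter $\gamma\ne(b_1,\ldots,b_4)$ reads a rail that is off, so it is brought at most $66wm$ packets. By Proposition~\ref{prop-sort}, its collectors $68w+1,\ldots,70w$ receive nothing. Hence the OR sorter with the wrong index receives nothing.

If the inputs show their bits, the remaining AND sorter is brought at least $72wm$ packets, and those $2w$ collectors receive $m$ each. The correct OR sorter is then brought $2wm$ packets, so its output rail is on.
\end{IEEEproof}

\subsection{Construction of the Networks}
Let $g$ be the power of two with $2k+2<g\le4k+4$. We call the vertices of the $g\times g$ torus \emph{sites} and its $2g^2$ edges \emph{bonds}. Give each site $\alpha$ a charge $\tau_\alpha\in\Ft$, and put
\[
w_0=160^{1+\log_2g}\,\theta,\quad N=(120mg^2w_0)^2,\quad W=2g^2N.
\]
A stage is built as follows.
\begin{itemize}
\item[1.] Each bond $f$ has $N$ outlets and two \emph{coin sorters} $(f,0)$ and $(f,1)$. Each of these outlets issues one wire to each coin sorter. In the two sorters, the first $w_0$ collectors after position $N/2+\theta$ form a pair of rails for one endpoint of $f$. The next $w_0$ form a pair for the other endpoint.
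\item[2.] Each site $\alpha$ has a gate of charge $\tau_\alpha$, whose inputs are the pairs from its four bonds.
\item[3.] A complete $4$-ary tree of gates of charge $0$ combines the $g^2$ outputs. Its root has output width $\theta$.
\item[4.] Every collector that has no wire yet issues one unread wire. Those from output rail $1$ of the root are the \emph{exit wires}.
\end{itemize}
The sorters are placed in layers: the coin sorters, the AND sorters of the sites, their OR sorters, and so on up the tree. Sorters in one layer have equal size and use the same depths. We leave $k+2$ depths without collectors before and after each layer, which determines $\Lambda$.

Let $K$ be the number of nodes in a stage when every wire has a drain. Since $w_0\le160\theta g^8$, we have $K\le(k\log n)^{a-1}$ for some constant $a$. This is the constant in Theorem~\ref{thm-main}, and from now on $A=(k\log n)^a\le n$.

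The network $G^\tau$ is the cascade of $R=\lfloor(n-2)/K\rfloor$ such stages, all with the same charges. The exit wires and all wires of the last stage have drains. Every other wire feeds the next stage. For large $n$,
\begin{equation}\label{eq-size}
A\ge K\log n,\qquad R\ge\frac n{2K}\ge\frac{\log n}2.
\end{equation}

\subsection{Steady-State Performance}
\begin{prop}\label{prop-gap}
Let $n$ be sufficiently large. If $\sum_\alpha\tau_\alpha=0$, then $\mc C(G^\tau)\le mW+1$ and $\mc D(G^\tau)\ge R/2$. If $\sum_\alpha\tau_\alpha=1$, then $\mc C(G^\tau)\ge R/2$ and $\mc D(G^\tau)\le1+4mK$.
\end{prop}
\begin{IEEEproof}
Call a run \emph{good} if the conclusions of Propositions~\ref{prop-regular}--\ref{prop-gate} hold. A run is good w.h.p.

Consider a complete wave in a good run. The coin sorters of a bond $f$ are brought $x_0$ and $x_1$ packets, where $x_0+x_1=mN$. Let $b_f$ be the index of a largest of the two. The other is at most $mN/2$, so both pairs of $f$ agree with $b_f$ by Proposition~\ref{prop-sort}. If $|x_0-x_1|\ge8mw_0$, the larger is at least $m(N/2+4w_0)$, and both pairs show $b_f$.

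By (\ref{eq-split}), $x_0-x_1$ equals the sum $S_f$ of the variables $\xi_0-\xi_1$ over the $N$ outlets of $f$. Unconditionally, these variables are i.i.d., symmetric and bounded by $m$. Their variance is
\[
\sigma^2=\frac{m(2\ell-m)}{2\ell-1}\ge\frac12.
\]
By the Berry--Esseen inequality, the distribution function of $S_f/(\sigma\sqrt N)$ is within $m/(\sigma\sqrt N)$ of the standard normal one. Therefore
\[
\Pr[|S_f|<8mw_0]\le\frac{8mw_0+2m}{\sigma\sqrt N}\le\frac{15mw_0}{\sqrt N}=\frac1{8g^2}.
\]
Call the wave \emph{decisive} if $|S_f|\ge8mw_0$ for every bond. This has probability at least $3/4$.

Every bond has two endpoints. So, by Proposition~\ref{prop-gate}, the output of the root agrees with
\[
\sum_\alpha\Big(\tau_\alpha+\sum_{f\ni\alpha}b_f\Big)=\sum_\alpha\tau_\alpha
\]
for every complete wave, and shows this bit for every decisive one. Note also that only complete waves reach a drain within the $T$ epochs.

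\emph{Even charge.} In a good run the exit wires deliver nothing, and the drains of the last stage receive at most $mW$ packets per epoch. In any run, at most $n$ packets are delivered per epoch. By (\ref{eq-horizon}), the total steady-state rate into $d$ from the first $R-1$ stages is $o(1)$, and $\mc C\le mW+o(1)$.

In a good run the outlets of the first stage send $mWT$ packets, of which all but $mn$ must be supplied by $s$. By (\ref{eq-horizon}), the steady-state rate from $s$ into this stage is at least $mW-o(1)$. By conservation of packets, the rate from each stage to the next is then at least $mW-1$. Each such packet is stored at a feeder at the start of its epoch. Hence $\Ex\|\eta\|_1\ge(R-1)(mW-1)$, and (\ref{eq-delay}) gives $\mc D\ge R/2$.

\emph{Odd charge.} In a good run, every decisive complete wave of every stage puts a packet into a drain. The expected number of deliveries is thus at least
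\[
R(T-\Lambda)\big(3/4-o(1)\big)-mn.
\]
Since $\Lambda\le n$, (\ref{eq-horizon}) gives $\mc C\ge R/2$. Then $\mc D\le1+2mn/R\le1+4mK$.
\end{IEEEproof}

\section{Comparison with the Estimates}\label{sec-est}
In this section, we show that no decomposition of order $k$ detects the total charge. Write $G^0$ for the network with all charges zero, and $G^\alpha$ for the one whose only nonzero charge is at site $\alpha$. All the networks $G^\tau$ have the same node set, since a charge only decides which OR sorter reads a wire.

\subsection{Moving a Charge}
Let $\pi$ be a set of bonds, regarded as a vector over $\Ft$. In every stage, send coin sorter $(f,b)$ to $(f,b+\pi_f)$. At each site $\alpha$, send AND sorter $\gamma$ to $\gamma+\pi|_\alpha$, where $\pi|_\alpha$ is the restriction of $\pi$ to the four bonds at $\alpha$. Fix all other sorters and all reservoirs.

Collectors keep their positions within sorters. A port's only wire follows the port. If a port has several wires, each follows its port and its reader. Drains follow their wires. This defines a permutation $\varphi_\pi$ of $V$, and these permutations form a group.

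Let $\partial\pi$ indicate the sites that meet an odd number of bonds of $\pi$. An AND sorter $\gamma$ at an endpoint of $f$ reads from $(f,b)$ exactly when $\gamma_f=b$, and $\varphi_\pi$ preserves this relation. It changes $\sum_j\gamma_j$ at $\alpha$ by $(\partial\pi)_\alpha$. Hence
\begin{equation}\label{eq-iso}
\varphi_\pi:G^\tau\to G^{\tau+\partial\pi}\ \text{is an isomorphism.}
\end{equation}

We give a \emph{home} site to each node that can move. The AND sorters at $\alpha$, with the wires they read and issue, have home $\alpha$. The coin sorters of $f$, with the wires they read and the unread wires they issue, have as home one fixed endpoint of $f$. Drains have the home of their wires. Then $\varphi_\pi$ fixes a node unless a bond of $\pi$ meets its home.

Let $O_\alpha$ consist of the collectors of the two OR sorters at $\alpha$, in all stages, and the nodes joined to them. Changing $\tau_\alpha$ changes only links inside $O_\alpha$. Let $U_\alpha$ be the set of nodes within distance $k$ of $O_\alpha$. Because of the gaps between layers, $U_\alpha$ contains only these collectors and parts of the wires that they read or issue. So the sets $U_\alpha$ are disjoint and do not depend on $\tau$. By (\ref{eq-iso}), each is preserved by every $\varphi_\pi$.

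A node \emph{touches} its home, if it has one, and any site $\alpha$ for which it lies in $U_\alpha$. Thus it touches at most two sites, and all nodes in an orbit of the group touch the same sites. A site is \emph{safe} for a tuple if no entry touches a site in its row or column. For tuples of length at most $k+1$, we have three facts.
\begin{itemize}
\item[1.] A safe site exists, since $g>2k+2$.
\item[2.] If $\alpha$ is safe, the tuple has the same view in $G^0$ and $G^\alpha$, since no entry lies in $U_\alpha$.
\item[3.] If $\alpha$ and $\beta$ are safe, some isomorphism $\varphi_\pi:G^\beta\to G^\alpha$ fixes the tuple. Indeed, take for $\pi$ a path between them that runs along the row of $\alpha$ and the column of $\beta$.
\end{itemize}

\subsection{Equality of the Estimates}
\begin{prop}\label{prop-same}
For every site $\alpha_0$, a decomposition of order $k$ produces the same multiset of record sequences on $G^0$ and $G^{\alpha_0}$.
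\end{prop}
\begin{IEEEproof}
Superscripts indicate the network. We claim that
\begin{equation}\label{eq-claim}
\rho_i^0(\bx)=\rho_i^\alpha(\bx)\quad\text{whenever $\alpha$ is safe for $\bx$.}
\end{equation}
For $i=0$ this is fact 2. Assume it for $i$, and let $\alpha$ be safe for $\bx$. Fix an orbit $\Omega\subseteq V$. By fact 1, we can choose one site $\beta$ that is safe for $(\bx,v)$ for all $v\in\Omega$. It is also safe for $\bx$ and each $\bx^{j,v}$. By fact 3, choose $\varphi_\pi:G^\beta\to G^\alpha$ fixing $\bx$. For every $v\in\Omega$,
\[
M_i^0(\bx,v)=M_i^\beta(\bx,v)=M_i^\alpha(\bx,\varphi_\pi(v)).
\]
The first equality uses fact 2 and the induction hypothesis. The second holds because views and records are invariant under isomorphism. Since $\varphi_\pi$ permutes $\Omega$, this orbit contributes the same multiset to the update of $\bx$ in both networks. Taking all orbits proves (\ref{eq-claim}) for $i+1$.

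Now partition $V^k$ into products of $k$ orbits. For one such product, choose a site $\beta$ that is safe for all its tuples, and any path $\pi$ from $\beta$ to $\alpha_0$. Then
\[
\rho_i^0(\bx)=\rho_i^\beta(\bx)=\rho_i^{\alpha_0}(\varphi_\pi(\bx))
\]
for all $i$ and all $\bx$ in the product. As $\varphi_\pi$ permutes the product, the proposition follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
Take $G_0=G^0$ and $G_1=G^{\alpha_0}$. An intermediate node is adjacent only to $s$, $d$ and nodes of at most three stages. By (\ref{eq-size}) and $W\le K$, for large $n$ each of $3K+2$, $mW+1$ and $1+4mK$ is at most $A$, while $R/2\ge n/A$. This gives the degree bound and, by Proposition~\ref{prop-gap}, the four inequalities.

By Proposition~\ref{prop-same}, the estimates on the two networks coincide. For each of $\mc C$ and $\mc D$, one true value is at most $A$ and the other is at least $n/A$. An estimate of at least $\sqrt n$ has error factor at least $\sqrt n/A$ for the first, and a smaller estimate has at least that error factor for the second. The converse follows from Proposition~\ref{prop-range}.
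\end{IEEEproof}

The bound also applies when a unique fixed point is computed by other means. Suppose records lie in a compact convex subset of a Euclidean space, and the estimate is a function of the multiset of records at a fixed point of one continuous update rule $\Phi$.

Run on both networks the decomposition that retains all of its input, and classify tuples by their record sequences. By Proposition~\ref{prop-same}, each class has equally many tuples in $G_0$ and $G_1$. The classification stabilizes after finitely many rounds, so $\Phi$ preserves the assignments that are constant on classes. Brouwer's theorem then gives fixed points on the two networks with equal multisets of records. Hence, if the fixed point is unique on each network, the two estimates coincide however the equations are solved.

\end{document}
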